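# Simultaneous Time and Distance Guarantees for Every Multi-Robot Path Planning Instance on a Fully Occupied Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good plan for a robot fleet finishes early and wastes little motion. On fully occupied grids, constant factor guarantees for both makespan and total distance have been available on average, while worst case guarantees address one objective at a time. We give a deterministic polynomial time algorithm, RotateAndSort (RaS), that attains both on every instance. Let an obstacle-free grid be filled with $N$ labeled robots, and let $d$ and $D$ be the maximum and the sum of their start-to-goal distances. RaS returns a single plan with makespan $O(d)$ and total distance $O(D)$, in any fixed dimension of at least two. On a two-dimensional grid with short side $m_s$, we also obtain makespan $O(kd)$ with total distance $D+O(Nd/k)$, for every integer $1\le k\le\min\{\sqrt d,m_s\}$. This trade-off is tight in the worst case up to constant factors. When $D=\Omega(Nd)$, as holds for almost all instances, the total distance is within a factor $1+O(1/k)$ of optimal.

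## I. Introduction

Operators of dense robot systems, such as automated warehouses and parcel sorters, care about two costs. The *makespan* of a plan determines throughput, and the *total distance* traveled determines energy use and wear. On general graphs, each is NP-hard to minimize, and the two cannot always be minimized together [5]. We ask how closely one efficiently computed plan can approach both optima.

Consider an $m_\ell\times m_s$ grid, $m_\ell\ge m_s$, with a labeled robot on each of its $N$ vertices. The largest start-to-goal distance $d$ is a lower bound on the makespan. The sum $D$ of these distances is a lower bound on the total distance. Yu [1] showed that makespan $O(m_\ell)$ always suffices, and deduced constant factor optimality on average for makespan and, in a weaker sense, for total distance.

Demaine et al. [2] and Yu [3] later achieved makespan $O(d)$ on every instance. The distance bound that follows is $O(Nd)$. Conversely, the token swapping algorithm of Miltzow et al. [4] yields total distance $O(D)$, but its makespan bound is only $O(D)$. On an $m\times m$ instance with $d=\Theta(m)$ and $D=\Theta(m^2)$, each pair of guarantees misses one of the lower bounds by a factor of order $m$.

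**Contributions.** For fully occupied, obstacle-free grids, we prove the following.

- Every instance has a plan with makespan $O(d)$ and total distance $O(D)$ (Theorem 2). This removes the averaging from both guarantees of [1], and adds an optimal-order distance bound to the makespan bound of [2], [3]. The result extends to higher fixed dimensions (Theorem 14).
- In two dimensions, for $1\le k\le\min\{\sqrt d,m_s\}$, every instance has a plan with makespan $O(kd)$ and total distance $D+O(Nd/k)$ (Theorem 8).
- There are instances on which makespan $O(kd)$ forces total distance $D+\Omega(Nd/k)$ (Proposition 1).

All plans are computed in deterministic polynomial time. The hidden constants are large, and we do not try to optimize them.

**Organization.** Sec. II reviews earlier work. Sec. III fixes the model and proves the lower bound. Sec. IV constructs RaS, and Sec. V uses it to obtain the trade-off. Sec. VI collects the complexity and optimality consequences, and Sec. VII treats higher dimensions.

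## II. Related Work

Expected constant factor guarantees in the spirit of [1] were developed further in [6]. The worst case algorithms of [2], [3] divide the grid into tiles of side $\Theta(d)$ and decompose the flow of robots between tiles. Fekete et al. [8] extend this approach to polyominoes. Guo and Yu [7] obtain the explicit makespan bound $4m_\ell+8m_s$ at full density; our results do not improve those constants. For total distance alone, at most $2D$ adjacent swaps solve any instance on a connected graph [4], and a swap on a grid takes a constant number of moves [1]. We know of no earlier constant factor guarantee for both objectives on all grid instances.

Several of our ingredients have precedents. The simulation of swaps comes from [1], and the realization of flows between blocks by rotations comes from [2], [3]. Selecting paths so that few of them turn at one node is familiar from mesh packet routing [9], as are random intermediate destinations [10]. Lemma 6 is a form of two-way rounding [11], proved by a pairing argument of the kind used for matrix rounding [12]. Repeating a short schedule, as in Sec. V, is a known device in asymptotic scheduling [13]. Our main new step is to arrange the rotations so that all of their side effects stay inside single rows and columns, where sorting repairs them cheaply.

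## III. Preliminaries

### A. Problem Formulation

Let $G$ be an $m_\ell\times m_s$ grid with $m_\ell\ge m_s\ge2$ and $m_\ell\ge3$, drawn with its long side horizontal. Each of its $N=m_\ell m_s$ vertices holds a labeled robot. In one step, every robot waits or crosses an edge. No two robots may arrive at the same vertex or cross the same edge in opposite directions. A step therefore rotates robots along vertex-disjoint simple cycles.

An instance is a permutation of the vertices that sends each start to the corresponding goal. The *displacement* $d_i$ of robot $i$ is the distance between its start and its goal. Put
$$d=\max_i d_i,\qquad D=\sum_i d_i,$$
and assume $d\ge1$. We say that a permutation *costs* $(T,L)$ if we can realize it with makespan at most $T$ and total distance at most $L$.

### B. Standard Tools

A directed multigraph is *balanced* if in-degree equals out-degree at every node. We use four known facts, each with a polynomial time construction.

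**(T1)** Every permutation of a $3\times2$ grid can be realized [1].

**(T2)** A bipartite multigraph of maximum degree at most $q$ has a proper edge coloring with $q$ colors [14]. Hence the arcs of a balanced multigraph with out-degrees at most $q$ split into $q$ classes, each a union of vertex-disjoint directed cycles. (Add loops until all degrees equal $q$, and color the bipartite graph of tails and heads.)

**(T3)** Every real circulation can be rounded to an integer circulation by replacing each arc value with its floor or its ceiling [14].

**(T4)** Odd-even transposition sort orders $n$ keys in $n$ phases of disjoint adjacent swaps, and each swap removes an inversion [15]. A permutation $\sigma$ of $\{1,\dots,n\}$ has at most $\sum_j|\sigma(j)-j|$ inversions [16].

### C. The Distance Cost of a Short Makespan

Robots that are already at their goals may have to make room for others. The faster the plan, the more room is needed.

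**Proposition 1.** *For every grid and every even $d$ with $2\le d\le 2m_\ell/3$, there is an instance with maximum displacement $d$ on which every plan of makespan $T$ has total distance at least $D+Nd^2/(24T)$.*

*Proof.* Let $a=d/2$. Form as many disjoint triples of consecutive vertical bands of width $a$ as possible. In each triple, the two outer bands trade places by horizontal translation. Call their robots *movers*; there are at least $N/3$ of them. Every other robot has its start as its goal.

Let $\phi(z)$ be the distance from $z$ to the nearest vertex outside the middle bands. Each mover visits every column of a middle band, so its values of $\phi$ over times $1,\dots,T$ sum to at least
$$\sum_{j=1}^{a}\min\{j,a+1-j\}\ge a^2/4.$$
At some time, therefore, the values of $\phi$ at the movers sum to at least $x=Nd^2/(48T)$. At times $0$ and $T$ they sum to zero.

The sum of $\phi$ over all robots is constant. Its sum over the other robots thus falls by at least $x$ and rises again. One move changes $\phi$ by at most one, so these robots travel at least $2x$. The movers travel at least $D$. ∎

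## IV. Routing with $O(d)$ Makespan and $O(D)$ Total Distance

### A. Main Result

**Theorem 2.** *Every instance on a fully occupied $m_\ell\times m_s$ grid has a plan with makespan $O(d)$ and total distance $O(D)$.*

The algorithm RaS routes robots along straight *legs*. It first performs rotations that produce the correct flow but generally deliver the wrong robots. It then sorts rows and columns to correct the errors. We build it from three parts:

- routing in narrow strips and between neighboring blocks (Lemmas 3–5);
- splitting a system of legs into rounds that use each corner only once (Lemma 6);
- advancing one robot along every leg while restoring all other robots (Lemma 7).

### B. Strips and Single Hops

The first lemma is the flip operation of [1], with its distance counted.

**Lemma 3.** *Swapping the robots on $n$ vertex-disjoint edges costs $(O(1),O(n))$. In particular, every permutation of a grid of bounded size costs $(O(1),O(1))$.*

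*Proof.* For each edge, choose a $3\times2$ subgrid containing it. Each chosen subgrid meets $O(1)$ others, so they split into $O(1)$ families of disjoint subgrids. Apply (T1) to one family at a time. The second claim follows because adjacent swaps generate all permutations. ∎

**Lemma 4.** *If one side of a grid is bounded by a constant, every permutation costs $(O(d),O(D))$.*

*Proof.* Number the vertices along a snake that runs back and forth across the bounded side. Give each robot the number of its goal as a key. Displacements along the snake have maximum $\delta=O(d)$ and sum $O(D)$.

Use odd-even transposition sort on all windows $(4\delta j,4\delta j+4\delta]$ in parallel. Then do the same on the windows shifted by $2\delta$. Windows are truncated at the ends of the snake.

To see that this sorts the keys, fix $\theta$ and replace keys at most $\theta$ by $0$ and the others by $1$. Positions at most $\theta-\delta$ hold zeros, and positions beyond $\theta+\delta$ hold ones. Sorting a window preserves this property. The remaining positions lie in a single window of one of the two passes. Once that window is sorted, the binary sequence is sorted and stays so. This holds for every $\theta$.

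By (T4), there are $O(d)$ phases and $O(D)$ swaps. Apply Lemma 3. ∎

For an integer $b\le m_s$, cut each side of $G$ into intervals with lengths in $[b,2b)$. Their products are the *$b$-blocks*. The *block graph* has an arc in each direction between any two blocks that share a side. For the remainder of this section, take $b=5$.

**Lemma 5.** *A permutation that displaces $n$ robots, each within its block or to an adjacent block, costs $(O(1),O(n))$.*

*Proof.* Draw an arc for each robot that changes blocks. This multigraph is balanced and has bounded degree, so (T2) splits it into $O(1)$ classes of disjoint cycles. We process the classes in turn, and the cycles of one class in parallel.

For a cycle of length two, exchange its two robots inside the union of the two blocks, using Lemma 3.

For a longer cycle, choose a grid edge between each pair of consecutive blocks. Inside each block, join the entry vertex to the exit vertex by a path. This gives a simple cycle of $G$. Rearrange each block so that its departing robot is on the exit vertex, and rotate the cycle once. Exactly the intended robots change blocks.

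Finally, rearrange the blocks that initially held a displaced robot. Each arc, and each of these at most $n$ blocks, accounts for $O(1)$ moves. ∎

### C. Splitting Legs into Rounds

This subsection concerns only the block graph and applies to any block size.

A *lane* is a row or column of the block graph together with a direction. Each arc belongs to exactly one lane. A *leg* is a subpath of a specified lane, possibly without arcs. A multiset $\mathcal P$ of legs is a *closed system* if the same number $c_v$ of legs start and end at each block $v$. The *load* of an arc is the number of legs containing it.

At each block of a closed system, match the ending legs with the starting legs, and call each matched pair a *corner*. A corner has a block, an arrival lane, and a departure lane. Each leg runs from one corner to another.

**Lemma 6.** *Let $\mathcal P$ be a closed system with loads at most $C$, where $C\ge1$. There are closed systems $\mathcal P_1,\dots,\mathcal P_R$ with $R<2C$ such that:*

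1. *each $\mathcal P_r$ has loads at most one;*
2. *the loads of an arc in these systems add up to its load in $\mathcal P$;*
3. *their corner sets partition the corners of $\mathcal P$, and each corner keeps its block, arrival lane, and departure lane.*

*Proof.* We split a system into two while replacing each load by the floor or ceiling of its half. Applying this recursively to depth $\lceil\log_2C\rceil$ proves the lemma.

Give each leg a *mark* of weight $+1$ at its start and a mark of weight $-1$ at its end. List the marks of each lane in the direction of the lane, with starts before ends within a block. All prefix sums are nonnegative, and the full sum is zero. The load of an arc is the sum of the marks preceding it.

On each lane, pair the first mark with the second, the third with the fourth, and so on. This is a perfect matching of the marks. The corners form another perfect matching. The union of the two consists of even cycles, so we can choose signs $\chi=\pm1$ for the marks that differ across every pair of either matching.

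Let the *color* of a mark be its sign times its weight. The two marks of a corner have opposite signs and opposite weights, so they have the same color. In any prefix of a lane, the difference between the weight sums of the two colors equals the sum of the signs. By the pairing, this is $-1$, $0$, or $1$.

Each color therefore receives the floor or ceiling of half of every prefix sum. In particular, its prefix sums are nonnegative and its full sum is zero. On each lane, join the $j$th start of a color to the $j$th end of that color. These legs form the two required systems. ∎

### D. Advancing Robots Along Legs

**Lemma 7.** *Let $\mathcal P$ be a closed system on the $5$-blocks whose legs have at most $h$ arcs, where $h\ge1$. Suppose that each corner has its own vertex in its block, called its slot, and that every block has at least four other vertices. Let $\Lambda=\sum_{P\in\mathcal P}(1+|P|)$, where $|P|$ counts arcs.*

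*Consider the permutation that sends the robot at the first corner of each leg to the last corner of that leg, and fixes all other robots. It costs $(O(h),O(\Lambda))$.*

*Proof.* **Rotating.** Only $O(1)$ legs start in any block, so the loads are $O(h)$. Take the $R=O(h)$ systems of Lemma 6. Give each used arc its own slot in its tail block.

For each leg of $\mathcal P_r$, list the slot of its first corner, the slots of its arcs in order, and the slot of its last corner. Let $\sigma_r$ send each entry except the last to the next entry. Since $\mathcal P_r$ is closed and has loads at most one, $\sigma_r$ is a permutation. By Lemma 5, performing $\sigma_1,\dots,\sigma_R$ costs $(O(h),O(\Lambda))$ in total.

**Sorting.** For a lane $\lambda$, let $S_\lambda$ consist of the slots of its used arcs and of the corners departing on it. Let $T_\lambda$ consist of the slots of its used arcs and of the corners arriving on it. These two sets have equal size, and each of the families $(S_\lambda)$ and $(T_\lambda)$ partitions the slots.

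Every corner takes part in exactly one $\sigma_r$. A robot that starts at a corner therefore waits for that permutation and leaves along the departure lane. A robot on an arc slot of $\lambda$ can be sent only to a slot in $T_\lambda$. Once a robot is sent to a corner, all later $\sigma_r$ fix it. Thus the rotations map $S_\lambda$ onto $T_\lambda$.

The desired permutation also maps $S_\lambda$ onto $T_\lambda$. Hence the permutation that remains to be performed preserves every $T_\lambda$. By the triangle inequality, its maximum displacement is $O(h)$ and its total displacement is $O(\Lambda)$.

Apply Lemma 4 to all rows of blocks in parallel to correct the horizontal lanes. Then apply it to all columns of blocks to correct the vertical lanes. ∎

### E. Path Selection and Robot Routing

*Proof of Theorem 2.* If $m_s<5$, use Lemma 4. Otherwise, form the $5$-blocks.

**Forming layers.** For each robot whose start and goal blocks differ, draw an arc from the former to the latter. By (T2), these robots split into $O(1)$ *layers*. Within a layer, each block contains at most one start and the same number of goals.

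Fix a layer. Let $s_i$ be the vertex of robot $i$, and let $g_i$ be the vertex of the robot of this layer that starts in the goal block of $i$. We will send each $i$ to $g_i$ and restore every robot outside the layer.

**Choosing turns.** Robot $i$ will travel horizontally to some column of blocks, vertically to the block row of $g_i$, and horizontally to $g_i$. Let $\rho_i$ be the absolute difference between the column indices of its start and goal blocks. Process the robots in nondecreasing order of $\rho_i$. We maintain that each block contains at most six first turns and six second turns.

Let $I$ be the interval of $\rho_i+1$ block columns from the start of $i$ to its goal. Consider an earlier robot whose first turn lies in $I$ and in the block row of $s_i$. It starts in that row, within $\rho_i$ columns of $I$. There are at most $3\rho_i+1$ such robots. The same bound holds for second turns in the block row of $g_i$, by counting goals.

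Thus at most $2(3\rho_i+1)/6<\rho_i+1$ columns of $I$ are unavailable. Choose an available one.

**Routing a layer.** Choose vertices $p_i$ and $q_i$ in the two turning blocks, all distinct from each other and from the vertices $s_j$. A block has at least 25 vertices, and at most 13 are now in use. The three legs of every robot together form a closed system with corner slots $s_i,p_i,q_i$. Perform the following operations, each for all robots of the layer at once.

1. Exchange the robots on $s_i$ and $p_i$, using Lemma 4 in the rows of blocks.
2. Exchange the robots on $p_i$ and $q_i$, using Lemma 4 in the columns of blocks.
3. Apply Lemma 7.

After the first two operations, $s_i$ holds the original occupant of $p_i$, $p_i$ holds the original occupant of $q_i$, and $q_i$ holds robot $i$. The third operation returns those two occupants and sends $i$ to $g_i$.

Each robot of the layer has $d_i\ge1$, and its legs contain at most $d_i$ arcs. A layer therefore costs $(O(d),O(\sum_i d_i))$, with the sum taken over the layer.

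**Finishing.** After all layers, every robot is in its goal block, and every robot with $d_i=0$ is at its goal. Lemma 5 completes the plan at cost $(O(1),O(D))$. ∎

## V. Trading Makespan for Total Distance

### A. Main Result

**Theorem 8.** *For every instance on a fully occupied $m_\ell\times m_s$ grid and every integer $1\le k\le\min\{\sqrt d,m_s\}$, there is a plan with makespan $O(kd)$ and total distance $D+O(Nd/k)$.*

We use sparse conveyor tracks and keep them filled almost entirely with robots that are moving toward their goals. The construction has three parts:

- tracks that behave as queues with little overhead (Lemma 9);
- a small system of legs, almost all of which represent $\Theta(k)$ robots each (Lemma 10);
- a periodic timetable for these legs (Lemma 11).

Running the timetable brings all but $O(N/k)$ robots close to their goals on average. Theorem 2 prepares this run and finishes the task.

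If $k<8$, Theorem 2 suffices because $D\le Nd$. Assume $k\ge8$ and write
$$\Delta=Nd/k.$$
Then $Nk\le\Delta$ and $D/k\le\Delta$.

We work with $k$-blocks. There are at most $N/k^2$ of them, and block $v$ has $n_v<4k^2$ vertices. When measuring distances, we identify a block with its lower left vertex. The resulting lengths of an arc and a leg are written $\|e\|$ and $\|P\|$. Thus $k\le\|e\|<2k$.

### B. Tracks as Queues

The *junction* of a block is the $3\times3$ square in its lower left corner. Its *yard* $Y_v$ is the block without its two lowest rows and two leftmost columns. The junction and the yard share one vertex, the *door*. Note that $|Y_v|\ge(k-2)^2$ and $n_v-|Y_v|=O(k)$.

Between horizontally adjacent junctions, the two lowest rows provide one *track* for each direction. The two leftmost columns do the same between vertically adjacent junctions.

The *queue* of an arc $e$ consists of the robots on its track and one designated rear robot in its tail junction, not on the door. It holds $L_e<2k$ robots.

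A *round* activates a balanced set of arcs. Each active queue releases its front robot at its head block and accepts a new rear robot at its tail block. A released robot either passes directly into an active outgoing queue or enters the yard. The other active outgoing queues draw robots from the yard. By balance, each yard gains and loses equally many robots. We call one such gain and loss an *exchange*.

A *batch* is a sequence of at most $k/2$ rounds in which every robot drawn from a yard has been in that yard since the sequence began.

**Lemma 9.** *A batch can be executed in $O(k)$ steps, using $\|e\|+O(1)$ moves per activation of an arc $e$ and $O(k)$ moves per exchange.*

*Proof.* Let block $v$ have $x_v\le2k$ exchanges. The boundary cycle of its yard has at least $4k-12\ge2k$ vertices. Place the robots to be drawn consecutively on this cycle, in the order needed and beginning at the door. This takes at most $x_v$ transpositions, so Theorem 2, applied inside the yard, gives cost $(O(k),O(kx_v))$. All yards are prepared in parallel.

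For each round, use (T2) to split the active arcs into four classes of vertex-disjoint cycles. For one class, join the incoming track to the outgoing track by a path inside each junction involved. This produces disjoint simple cycles of $G$. That includes block cycles of length two, since opposite arcs have different tracks.

Rearrange each of these junctions so that the rear robot of the outgoing queue is on the last vertex of its path, and rotate the cycles once. The rear robot enters the outgoing track, and the front robot of the incoming track enters the junction. No other robot enters or leaves the junction.

After the four classes, return each door robot to its door. Perform an exchange by swapping the released robot with the door robot and then rotating the boundary of the yard once. The rotation brings the next robot to be drawn to the door.

Every junction operation costs $(O(1),O(1))$ by Lemma 3 and is charged to an incident active arc. A yard rotation uses $O(k)$ moves. Each round takes $O(1)$ steps. ∎

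### C. Representative Legs

**Lemma 10.** *For a suitable absolute integer constant $\gamma$ and $K=\gamma k$, we can construct the following: a closed system $\mathcal P$; two partitions of the robots, into in-groups and into out-groups, all of size at most $K$; and numbers $t_i\in\{1,\dots,K\}$ that are distinct within every group.*

*Let $A_i$ and $B_i$ be the in-group and out-group of robot $i$. Call a group full if it has size $K$, and call $i$ eligible if both its groups are full. Then:*

1. *Each full in-group $A$ has its own horizontal leg $P_A$, starting at a block $s(A)$ in the block row where its members start. Each full out-group $B$ has its own vertical leg $P_B$, ending at a block $g(B)$.*
2. *All but $O(N/k)$ robots are eligible. For an eligible robot, $P_{A_i}$ ends where $P_{B_i}$ starts.*
3. *For eligible robots, the distances from the start to $s(A_i)$ and from $g(B_i)$ to the goal are $O(d)$ each and $O(\Delta)$ in total.*
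4. *Legs have length at most $2d$, loads are $O(d)$, and $K\sum_{P}\|P\|\le D+O(\Delta)$.*
5. *At each block $v$, the number of starting horizontal legs equals the number of ending vertical legs. This number $f_v$ is at most $n_v/K+1$. Moreover, $6c_v\le|Y_v|$.*

Property 5 implies
$$\sum_v c_v=|\mathcal P|=2\sum_v f_v\le \frac{2N}{K}+\frac{2N}{k^2}=O(N/k).\tag{1}$$

*Proof.* **Spreading the turns.** Let $a=\lfloor d/(2k)\rfloor$, so that $d/(4k)\le a\le m_\ell$. Cut $G$ into vertical bands with widths in $[a,2a)$.

Consider a band of width $w$. At most $2k(2a+2d)\le6kd$ robots from any one block row have their goals in this band. Divide these robots into as few chunks of size at most $w$ as possible. There are $O(k^2)$ chunks per block row.

Form a bipartite multigraph with one edge for each robot whose goal is in the band. The edge joins its chunk to the grid row of its goal. Each grid row has degree $w$. Using (T2), color the edges with the $w$ columns of the band. Give each robot a *provisional goal* in its goal row and in the column of its color.

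Every vertex is the provisional goal of exactly one robot, and goals have moved by at most $d/k$. Each block row now sends $O(k^2)$ robots to any grid column, and hence $O(k^3)$ to any block column.

Let $s_i$ and $g_i$ now denote the blocks of the start and the provisional goal. Let $u_i$ be the block in the row of $s_i$ and the column of $g_i$. Each block equals $u_i$ for $O(k^3)$ robots, with a constant independent of $\gamma$. Also,
$$\operatorname{dist}(s_i,u_i)+\operatorname{dist}(u_i,g_i)\le d_i+d/k+4k\le2d.\tag{2}$$

**Forming groups.** For each block $u$, sort the robots with $u_i=u$ by the column of $s_i$. Cut this list into consecutive in-groups of size $K$, of which only the last may be smaller. Form the out-groups in the same way, sorting by the row of $g_i$. At most $2KN/k^2=O(N/k)$ robots are ineligible.

Regard each robot as an edge between its two groups. An edge coloring from (T2) gives the numbers $t_i$.

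**Choosing representatives.** Build a network with three nodes $v^-,v^+,v^\circ$ for each block and one node for each group. For each robot, send $1/K$ units of flow along
$$s_i^-\to s_i^+\to A_i\to u_i^\circ\to B_i\to g_i^-,$$
merging parallel arcs. This is a circulation, since block $v$ contains $n_v$ starts and $n_v$ provisional goals. Round it using (T3).

A full group now carries exactly one unit, and every other group carries zero or one. If an in-group $A$ at $u$ receives a unit from $s^+$, set $s(A)=s$ and create a horizontal leg from $s$ to $u$. If an out-group $B$ at $u$ sends a unit to $g^-$, set $g(B)=g$ and create a vertical leg from $u$ to $g$.

Flow conservation shows that the system is closed. It also shows that $f_v$ is the rounded flow on $v^-\to v^+$, so $f_v\le n_v/K+1$. Properties 1 and 2 follow. Furthermore,
$$c_v\le\frac{4k^2+O(k^3)}{\gamma k}+2.$$
Choose $\gamma$ so that this is at most $k^2/24+2$. Then $6c_v\le(k-2)^2$ for $k\ge8$, which proves property 5.

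**Bounding lengths and loads.** The block $s(A)$ is the start block of a member of $A$. By (2), the start blocks of the robots turning at $u$ lie in an interval of length $4d$. The in-groups are consecutive in sorted order, so the lengths of the intervals that they span sum to at most $4d$. Summing over the robots whose in-group has a leg gives
$$\sum_i\operatorname{dist}(s_i,s(A_i))\le 4dK\cdot N/k^2=O(\Delta).\tag{3}$$
The same holds for out-groups. Passing from blocks and provisional goals to the actual vertices adds $O(k+d/k)$ per robot. This proves property 3.

Every leg has length at most $2d$ by (2). For a full in-group,
$$K\|P_A\|\le\sum_{i\in A}\bigl(\operatorname{dist}(s(A),s_i)+\operatorname{dist}(s_i,u_i)\bigr),$$
and similarly for a full out-group. The at most $2N/k^2$ other legs contribute $O(\Delta)$ to $K\sum_P\|P\|$. The length bound in property 4 now follows from (2) and (3).

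Finally, a horizontal leg containing a given arc starts in one of $O(d/k)$ blocks, and $f_v=O(k)$. Its arc therefore has load $O(d)$. For vertical legs, count their ends instead. ∎

### D. A Periodic Timetable

Apply Lemma 6 to $\mathcal P$. Let round $r$ activate the arcs of $\mathcal P_r$, which form a balanced set. The $R=O(d)$ rounds make up one *day*. An arc is activated as many times per day as its load. To define the timetable, imagine that the days are indexed by all integers.

A *ride* of a leg is a scheduled trip through its queues, from the yard of its first block to the yard of its last block. Between two queues, it either passes directly or makes a *stopover*: it enters the yard and continues on the next day. For a leg without arcs, a ride stays in the yard and ends on the day it begins.

**Lemma 11.** *There is a timetable with the following properties.*

1. *One ride of each leg $P$ begins every day and ends a fixed number $\tau_P\ge0$ of days later.*
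2. *Exactly one ride joins a queue at each of its activations.*
3. *At block $v$, at most $c_v$ stopovers begin each day, and there are at most $2c_v$ exchanges each day.*
4. $\sum_P\tau_P=O(N/k)$.

*Proof.* For each arc $e$, we match the legs containing $e$ to the rounds in which $e$ is active. These are their *entry rounds*. Anything that joins the queue leaves it $L_e$ activations later. The exit rounds are therefore a cyclic shift of the entry rounds, and they are distinct as well.

Construct these matchings in order along each lane. Let $e$ and $e'$ be consecutive arcs meeting at $v$. If a leg contains both and $e'$ is active in its exit round from $e$, make that its entry round for $e'$. Match the other legs containing $e'$ to the remaining active rounds arbitrarily. On the first arc of a lane, the whole matching is arbitrary. A continuing leg that cannot pass directly makes a stopover. Repeating this assignment daily gives properties 1 and 2.

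A stopover in round $r$ requires that $e$ is active and $e'$ is not. In that case, the leg of $\mathcal P_r$ containing $e$ ends at a corner in $v$. Different stopovers of one day give different corners, so there are at most $c_v$ of them. A robot is drawn from the yard only when a ride begins or resumes. This proves property 3.

Between two consecutive days, exactly $\tau_P$ rides of $P$ are in progress. Each is in a queue or at a stopover. By (1),
$$\sum_P\tau_P\le\sum_eL_e+\sum_vc_v=O(N/k).\qquad∎$$

### E. Robot Routing

*Proof of Theorem 8.* We run days $1,\dots,K$ of the timetable.

**Booking rides.** Offer each eligible robot $i$ the ride of $P_{A_i}$ that ends on day $t_i$, followed by the ride of $P_{B_i}$ that begins on day $t_i+1$. No ride is offered twice. The departure and arrival days of the robot are
$$\alpha_i=t_i-\tau_{P_{A_i}},\qquad \omega_i=t_i+1+\tau_{P_{B_i}}.$$

To leave room in the yards, let $\mu_v$ be the least positive integer such that
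$$f_v(K-\mu_v)+6c_v\le|Y_v|.\tag{4}$$
By Lemma 10, $\mu_v\le K$. If $\mu_v=1$, then $f_v\mu_v\le c_v$. Otherwise, minimality and $f_v\le c_v$ give
$$f_v\mu_v<f_vK+7c_v-|Y_v|\le n_v+K+7c_v-|Y_v|=O(k+c_v).$$
Hence $\sum_vf_v\mu_v=O(N/k)$.

Cut each block row into *districts* of $d$ consecutive blocks, the last possibly shorter. Call an eligible robot *regular* if

- $1\le\alpha_i\le K-\mu_{s(A_i)}$;
- $\mu_{g(B_i)}<\omega_i\le K$;
- its start lies in the district of $s(A_i)$.

Only regular robots take the offered rides. All other robots are *spare*.

The numbers $t_i$ are distinct within a group. So the first condition excludes at most $\tau_{P_A}+\mu_{s(A)}$ members of a full in-group $A$. The second excludes at most $\tau_{P_B}+1+\mu_{g(B)}$ members of a full out-group $B$. These bounds sum to $O(N/k)$.

A robot that fails the third condition starts within $O(d)$ of a boundary between districts. Each block row has at most $m_\ell/(kd)$ such boundaries, so this excludes $O(N/k)$ robots too. Altogether, $O(N/k)$ robots are spare.

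**Loading the yards.** At most $f_v(K-\mu_v)\le|Y_v|$ regular robots have $s(A_i)=v$. Assign them distinct vertices of $Y_v$. By Lemma 10 and $Nk\le\Delta$, this assignment has total displacement $O(\Delta)$.

Viewed as a directed graph on the vertices, the assignment consists of disjoint paths and cycles, each inside one district. Complete it to a permutation by sending the last vertex of each path to the first. This at most doubles the total displacement. The maximum displacement is at most the diameter of a district, which is $O(kd)$. By Theorem 2, loading costs $(O(kd),O(\Delta))$.

All regular robots are now in yards, so the queues contain only spare robots.

**Running the timetable.** Divide each day into batches of $\lfloor k/2\rfloor$ rounds, the last possibly shorter. Whenever a ride without a regular robot leaves a yard, fill it with a spare robot that has been there since the batch began.

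We check that enough spare robots are present. A regular robot in $Y_v$ during day $t$ is of one of three kinds.

1. It has $s(A_i)=v$ and $\alpha_i\ge t$. There are at most $f_v\max\{0,K-\mu_v-t+1\}$ of these.
2. It has $g(B_i)=v$ and $\omega_i\le t$. There are at most $f_v\max\{0,t-\mu_v\}$ of these.
3. It began a stopover at $v$, or finished its first ride there, on day $t-1$ or $t$. There are at most $4c_v$ of these.

Since $1\le t\le K$ and $1\le\mu_v\le K$, the first two bounds sum to at most $f_v(K-\mu_v)$. By (4), the yard holds at least $2c_v$ spare robots at the beginning of every batch. By Lemma 11, this covers all draws of the batch. A regular robot drawn on day $t$ has been in its yard since that day began. Lemma 9 therefore applies.

The run takes $O(K(R+k))=O(kd)$ steps. Since every arc has length at least $k$, its total distance is at most
$$\bigl(1+O(1/k)\bigr)K\sum_P\|P\|+O(k)\cdot K\sum_vc_v\le D+O(\Delta).$$

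**Finishing.** Each regular robot is now in the yard of $g(B_i)$. By Lemma 10, the remaining displacements of the regular robots sum to $O(\Delta)$.

By (1) and Lemma 11, the number of rides that meet days $1,\dots,K$ is
$$\sum_P(K+\tau_P)\le2N+O(N/k).$$
Regular robots take $2N-O(N/k)$ of them. Spare robots therefore use only $O(N/k)$ rides, each of length at most $2d$.

During the run, a spare robot is displaced by at most $O(k)$ plus the lengths of the arcs whose queues it joins. These amounts sum to $O(\Delta)$. The original displacements of the spare robots and their displacements during loading also sum to $O(\Delta)$.

The remaining permutation thus has total displacement $O(\Delta)$. Its maximum displacement is at most $d$ plus the elapsed time, which is $O(kd)$. Theorem 2 realizes it at cost $(O(kd),O(\Delta))$. Adding the three costs proves the theorem. ∎

## VI. Complexity and Solution Optimality

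### A. Running Time

The construction of Sec. IV is summarized below.

> **Algorithm 1: RotateAndSort**
>
> 1. If $m_s<5$, sort along the snake and stop.
> 2. Form the blocks, and split the robots that change blocks into layers.
> 3. For each layer:
>    - choose the turns greedily and perform the two exchanges;
>    - split the legs into rounds and perform the rotations;
>    - sort the rows of blocks, then the columns of blocks.
> 4. Rearrange the blocks that contain misplaced robots.

The computations in Algorithm 1 are bipartite edge coloring, greedy selection, two-coloring of even cycles, and sorting. The recursion in Lemma 6 has $O(d)$ nodes. Sec. V adds one circulation rounding, a scan along each lane, and polynomially many calls to RaS. Every object involved has size polynomial in $N$. The plans of Theorems 2 and 8 are therefore computed in deterministic polynomial time.

### B. Optimality Guarantees

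**Corollary 12.** *On every instance, RaS approximates the minimum makespan and the minimum total distance within constant factors simultaneously.*

*If $D\ge\beta Nd$ and $1\le k\le\min\{\sqrt d,m_s\}$, the plan of Theorem 8 has approximation ratios $O(k)$ for makespan and $1+O(1/(\beta k))$ for total distance. For $m_\ell\ge50$, a uniformly random instance satisfies $D\ge Nd/400$ and $d\ge m_\ell/100$ with probability at least $1-(8/25)^{N/2}$.*

*Proof.* The ratios follow from the lower bounds $d$ and $D$.

For the last claim, call a robot *short* if its horizontal displacement is less than $m_\ell/100$. At most $N/25$ goals make a given robot short. Reveal the goals of any fixed $\lceil N/2\rceil$ robots one at a time. At each reveal, at least $N/2$ goals remain, so all these robots are short with probability at most $(2/25)^{N/2}$.

There are at most $2^N$ such sets of robots. With the stated probability, more than half of the robots therefore have displacement at least $m_\ell/100\ge d/200$. ∎

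The trade-off is also necessary when plans are compared with the true optima.

**Corollary 13.** *Take an instance from Proposition 1, and let $1/\min\{\sqrt d,m_s\}\le\varepsilon\le1$. Every plan with total distance at most $1+\varepsilon$ times the optimum has makespan $\Omega(1/\varepsilon)$ times the optimum.*

*Proof.* Apply Theorem 8 with $k=\lfloor1/\varepsilon\rfloor$. The optimal total distance is at most $D+O(\varepsilon Nd)$. Since $D\le Nd$, the given plan also has total distance $D+O(\varepsilon Nd)$. By Proposition 1, its makespan is $\Omega(d/\varepsilon)$. By Theorem 2, the optimal makespan is $O(d)$. ∎

## VII. Extension to Higher Dimensions

**Theorem 14.** *Fix $\nu\ge2$. On a fully occupied $m_1\times\dots\times m_\nu$ grid with $m_1\ge\dots\ge m_\nu\ge2$ and $m_1\ge3$, every instance has a plan with makespan $O(d)$ and total distance $O(D)$. The constants depend on $\nu$, and the plan is computable in deterministic polynomial time.*

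*Proof.* Let $\kappa=2\nu3^\nu$ and $b=2\nu\kappa+2\nu+1$. Every edge lies in a $3\times2$ subgrid, so Lemma 3 holds. This settles the case $m_1<b$.

Otherwise, cut the sides into intervals with lengths in $[b,2b)$, leaving shorter sides uncut. Blocks have bounded size and at least $b$ vertices. A line of blocks has a snake that traverses its bounded cross-sections one after another, so the proof of Lemma 4 applies to it. The proofs of Lemmas 5 and 6 are unchanged. Lemma 7 now needs $2\nu$ arc slots per block and one sorting pass per axis.

Form layers as before. It remains to choose paths with a bounded number of corners per block. Process the robots of a layer in nondecreasing order of $\rho=\|s-g\|_\infty$, where $s$ and $g$ are the index vectors of the start and goal blocks.

Let $W_j$ be the set of block indices on axis $j$ within $\rho$ of $s_j$, and choose $w$ uniformly from $\prod_jW_j$. Travel from $s$ to $w$ by changing coordinates $1,\dots,\nu$, and then to $g$ by changing coordinates $\nu,\dots,1$. The intermediate corners are of $2\nu-1$ types:
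$$(w_1,\dots,w_j,s_{j+1},\dots,s_\nu),\quad 1\le j\le\nu,$$
$$(w_1,\dots,w_j,g_{j+1},\dots,g_\nu),\quad 1\le j<\nu.$$

A corner with index $j$ is uniform in a box of $|W_1|\cdots|W_j|$ blocks. Consider an earlier robot whose corner of the same type lies in this box. Look at its start block for the first family of types, and at its goal block for the second. The last $\nu-j$ coordinates of that block are determined, and its first $j$ coordinates are within $3\rho$ of those of $s$. So there are at most $3^j|W_1|\cdots|W_j|$ such robots.

The probability of choosing a block that already has $\kappa$ corners of this type is therefore at most $1/(2\nu)$. By a union bound, some $w$ avoids this for every type, and we find it by enumeration. Each block then has room for all corner slots and arc slots.

Exchange each robot forward along its first $2\nu-1$ legs, one leg at a time, using Lemma 4. This shifts the original occupants of its intermediate corner slots back by one leg. Lemma 7 restores them and delivers the robot. Its path has $O(d_i)$ arcs, so the accounting and the final step of Theorem 2 apply unchanged. ∎

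## VIII. Conclusion and Future Work

On a fully occupied, obstacle-free grid of fixed dimension, one plan is within constant factors of both the best makespan and the best total distance, on every instance. In two dimensions, allowing makespan $O(kd)$ reduces the excess distance to $O(Nd/k)$ for $k\le\min\{\sqrt d,m_s\}$, and this rate is optimal in the worst case.

Three questions remain. First, we do not know whether the trade-off continues beyond $k=\sqrt d$. Second, the error term of Theorem 8 depends on the largest displacement, and a bound that adapts to the whole distribution of displacements would be stronger when $D$ is much smaller than $Nd$. Third, it would be useful to obtain our guarantees with constants as small as those known for makespan alone [7].
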